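\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Information Spectrum at Finite Length:\\ The Best Possible Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Han showed that the information spectrum of a stationary finite-alphabet process is an isomorphism invariant, and that it equals the distribution $F$ of the entropies of the ergodic components. Here it is asked how fast the length-$n$ spectrum can approach $F$, the error being the area between the two distribution functions. For $F$ compactly supported in $(0,\infty)$, let $c(F)$ be the infimum of those $c$ for which some process with spectrum $F$ has error at most $c(\log n)/n$ for all large $n$. It is proved that $c(F)=d$ if $F$ has exact dimension $d<1$, whereas $c(F)=1/2$ if $F$ has a density of bounded variation. An error $O(1/n)$ is possible exactly when $F$ is discrete with finite entropy. The lower bounds assume nothing about the ergodic components, and both constants are attained in the isomorphism class of every mixture of B-processes with spectrum $F$. The lower bound for $d<1$ uses a radial projection theorem from fractal geometry.
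\end{abstract}

\section{Introduction}

The normalized self-information of an ergodic process converges to a constant, the entropy. For a non-ergodic process the limit is random, and its distribution is called the information spectrum \cite{Han}. In \cite{WH}, Watanabe and Han proved that this distribution is preserved by isomorphisms and identified it with the distribution of the entropies of the ergodic components. They also showed that it classifies countable mixtures of B-processes with distinct entropies. Their identification is a limit theorem with no error term.

Error terms are known for particular models. In smooth parametric families, not knowing the parameter costs $\frac12\log n$ bits per dimension, by results of Rissanen \cite{Ris} and of Clarke and Barron \cite{CB}. Haussler and Opper \cite{HO} treated general families of i.i.d.\ sources through their metric entropy. Nomura and Han \cite{NH} computed second-order rates for mixed sources. For quasi-static fading channels, Yang, Durisi, Koch and Polyanskiy \cite{YDKP} found that a smooth fading law removes the $1/\sqrt n$ term and leaves $O((\log n)/n)$. All these results start from a given family of components, and an isomorphism can replace that family by a very different one. For general processes, D\k{e}bowski \cite{Deb} showed that the excess entropy is infinite when the ergodic decomposition has infinite entropy, but this gives no rate.

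In this paper we fix only the invariant, the limiting spectrum $F$, and look for the process that reaches it fastest. We measure the error by the area between the length-$n$ spectrum and $F$. Let $F$ have compact support in $(0,\infty)$. We show that the best error that can be maintained for all large $n$ is
\begin{align*}
(d+o(1))\frac{\log n}{n}&\quad\text{if $F$ has exact dimension $d<1$},\\
\Big(\frac12+o(1)\Big)\frac{\log n}{n}&\quad\text{if $F$ has a density of bounded variation}.
\end{align*}
Thus the constant for a Cantor distribution, $0.63\ldots$, is larger than the constant for a uniform distribution.

The reason is as follows. Whatever a block reveals about its ergodic component shifts the spectrum to the right. Fluctuations of the self-information can hide half of the digits of the entropy of the component, but they also blur the spectrum. A smooth spectrum is hardly affected by blurring, while a fractal one is. One might try to design fluctuations that stay inside the fractal. Our main lower bound shows that stationarity rules this out. The normalized self-informations of the sub-blocks of a sample are nearly the slopes of the chords of a single graph, and a graph whose slopes lie in a thin set is nearly a straight line. To prove the last assertion we use the radial projection theorem of Orponen, Shmerkin and Wang \cite{OSW}, in the quantitative form given in a preprint of Ren \cite{Ren}.

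The lower bounds are the main contribution. The matching constructions use classical objects, namely $\beta$-shifts and i.i.d.\ processes, and the smooth case is a source analogue of the effect found in \cite{YDKP}.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:main} contains the results. The two lower bounds are proved in Sections \ref{sec:p1} and \ref{sec:p2}. Section \ref{sec:one} gives a spectrum of dimension one with constant $1$. The constructions are in Section \ref{sec:ach}, and Section \ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

A \emph{process} $\bX=\{X_n\}_{n\in\mathbb Z}$ is always stationary with a finite alphabet, and logarithms are to base $2$. An isomorphism is an almost everywhere invertible measure-preserving map that commutes with the shift. A \emph{B-process} is a stationary coding of an i.i.d.\ process. A \emph{mixture of B-processes} is a process almost all of whose ergodic components are B-processes. There may be uncountably many components, and their entropies need not be distinct.

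Let $\bX_\theta$ be the ergodic components of $\bX$, with $\theta$ regarded as a random variable defined jointly with $\bX$. Put
\[
\Lambda:=H(\bX_\theta),\qquad \imath(X_i^j):=\log\frac1{P_{X_i^j}(X_i^j)},\qquad X^n:=X_1^n ,
\]
and
\[
F(\tau):=\Pr(\Lambda\le\tau),\qquad F_n(\tau):=\Pr\big(\imath(X^n)\le n\tau\big).
\]
We also write $F(A)$ for $\Pr(\Lambda\in A)$. By \cite[Theorem 1 and Corollary 2]{WH}, $F$ is the information spectrum of $\bX$ and is an isomorphism invariant. The entropy rate is $H(\bX)=\Ex[\Lambda]$.

For real random variables $U,V$, let $W(U,V)$ be the area between their distribution functions. This is the $1$-Wasserstein distance. It equals the minimum of $\Ex|U-V|$ over couplings, and also the supremum of $\Ex[\psi(U)]-\Ex[\psi(V)]$ over $1$-Lipschitz functions $\psi$.

\begin{definition}
The \emph{spectral error} and the \emph{excess entropy} of $\bX$ at length $n$ are
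\[
\Delta_n:=n\int_0^\infty|F_n(\tau)-F(\tau)|\,d\tau=W(\imath(X^n),n\Lambda),\qquad E_n:=H(X^n)-nH(\bX).
\]
\end{definition}

Since $E_n=\Ex[\imath(X^n)-n\Lambda]$ and $H(X_\theta^n)\ge nH(\bX_\theta)$, we have
\begin{equation}\label{eq:basic1}
I(\theta;X^n)\le E_n\le\Delta_n .
\end{equation}
The sequence $E_n$ is nondecreasing, because $H(X_n|X^{n-1})\ge H(\bX)$. Hence
\begin{equation}\label{eq:basic2}
I(X_1^i;X_{i+1}^j)=E_i+E_{j-i}-E_j\le\min\{E_i,E_{j-i}\}.
\end{equation}

\begin{definition}
For real $t\ge1$, let $Q(t):=H(\lfloor t\Lambda\rfloor)$. The \emph{upper information dimension} \cite{Renyi59} of $F$ is
\[
\bar d(F):=\limsup_{t\to\infty}\frac{Q(t)}{\log t}.
\]
The spectrum $F$ has \emph{exact dimension} $d$ if $\log F([x-r,x+r])/\log r\to d$ as $r\downarrow0$ for $F$-almost every $x$.
\end{definition}

Exact dimension $d$ implies $Q(t)/\log t\to d$ \cite{Young}. Counting the cells of one grid that meet a cell of the other gives
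\begin{equation}\label{eq:Q}
|Q(t')-Q(t)|\le\log(t'/t+2)\qquad(1\le t\le t').
\end{equation}
The function $Q$ is bounded if and only if $F$ is discrete with finite entropy.

\section{Convergence Rate of Information Spectrum}\label{sec:main}

The first lower bound holds for every spectrum and at every length. It is proved in Section \ref{sec:p1}.

\begin{theorem}[General lower bound]\label{thm:general}
If the spectrum of a process is supported in $[0,L]$, then for every $n$,
\[
\Delta_n\ge E_n\ge Q(\sqrt n)-\log\big(\sqrt{2L\Delta_n}+2\big)-3 .
\]
In particular, $\Delta_n\ge Q(\sqrt n)-O(\log\log n)$.
\end{theorem}

For the following class of spectra, $\sqrt n$ can be replaced by $n$ in the limit superior.

\begin{definition}
A Borel set $G\subset\mathbb R$ is \emph{$(\delta,s,C)$-thin} if, whenever $\delta\le\rho\le R$, its intersection with any interval of length $R$ can be covered by at most $C(R/\rho)^s$ intervals of length $\rho$. A spectrum $F$ is \emph{thin} if there is $s\in(0,1)$ with the following property: for every $\eta>0$ and all sufficiently small $\delta$, some $(\delta,s,\delta^{-\eta})$-thin set $G$ has $F(G)\ge1-\eta$.
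\end{definition}

Every spectrum of exact dimension less than one is thin (Lemma \ref{lem:thin}). So is every distribution on an affine copy of the middle-thirds Cantor set, whether or not it has a dimension. The next theorem, proved in Section \ref{sec:p2}, is our main result.

\begin{theorem}[Lower bound for thin spectra]\label{thm:thin}
Let $\bX$ be a process with a thin spectrum $F$, and let $0\le a<1$. If $\Delta_n\le n^{a+o(1)}$, then
\[
E_n\ge Q(n^{1-a})-o(\log n).
\]
In particular, every process with spectrum $F$ satisfies $\limsup_{n\to\infty}\Delta_n/\log n\ge\bar d(F)$.
\end{theorem}

Both bounds are tight, as shown in Section \ref{sec:ach}.

\begin{theorem}[Achievability]\label{thm:ach}
Let $F$ be a distribution with compact support in $(0,\infty)$.
\begin{enumerate}
\item[(i)] Some mixture of B-processes with spectrum $F$ has $\Delta_n\le Q(n)+O(1)$.
\item[(ii)] If $F$ has a density of bounded variation, some mixture of i.i.d.\ processes with spectrum $F$ has $\Delta_n\le\frac12\log n+O(1)$.
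\item[(iii)] With $O(\log\log n)$ in place of $O(1)$, the processes in (i) and (ii) can be replaced by processes isomorphic to any given mixture of B-processes with spectrum $F$.
\end{enumerate}
\end{theorem}

Define
\[
c(F):=\inf_{\bX}\ \limsup_{n\to\infty}\frac{\Delta_n}{\log n},
\]
where $\bX$ ranges over all processes, on all finite alphabets, with spectrum $F$. The three theorems and \eqref{eq:Q} give the following.

\begin{corollary}[Optimal rate]\label{cor}
Let $F$ have compact support in $(0,\infty)$. Then $\bar d(F)/2\le c(F)\le\bar d(F)$, and:
\begin{enumerate}
\item[(a)] if $F$ is thin, then $c(F)=\bar d(F)$; in particular, $c(F)=d$ if $F$ has exact dimension $d<1$;
\item[(b)] if $F$ has a density of bounded variation, then $c(F)=1/2$;
\item[(c)] some process with spectrum $F$ has bounded $\Delta_n$ if and only if $F$ is discrete with finite entropy.
\end{enumerate}
In (a) and (b), the infimum is attained in the isomorphism class of every mixture of B-processes with spectrum $F$.
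\end{corollary}

\begin{example}
Let $F^{(p)}$ be the law of $1+\sum_{j\ge1}\xi_j2^{-j}$, where the $\xi_j$ are independent bits with mean $p$. Its exact dimension is the binary entropy $h(p)$, and $F^{(1/2)}$ is uniform on $[1,2]$. Therefore
\[
c(F^{(p)})=\begin{cases}h(p),&p\ne1/2,\\ 1/2,&p=1/2.\end{cases}
\]
The constant tends to $1$ as $p\to1/2$ and is halved at $p=1/2$.
\end{example}

\section{Proof of Theorem \ref{thm:general}}\label{sec:p1}

Although $\Delta_n$ compares only the laws of $Z:=\imath(X^n)/n$ and $\Lambda$, it also controls the difference of these two variables. Let $\psi(z)=z^2/2$ for $0\le z\le L$, and $\psi(z)=Lz-L^2/2$ for $z>L$. This function is $L$-Lipschitz, and for $z\ge0$ and $0\le\lambda\le L$,
\[
\tfrac12(\min\{z,L\}-\lambda)^2\le\psi(z)-\psi(\lambda)-\lambda(z-\lambda).
\]
Since divergence is nonnegative, $\Ex[Z|\theta]\ge H(X_\theta^n)/n\ge\Lambda$. Thus $\Ex[\Lambda(Z-\Lambda)]\ge0$, and $\tilde Z:=\min\{Z,L\}$ satisfies
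\[
\tfrac12\Ex[(\tilde Z-\Lambda)^2]\le\Ex[\psi(Z)]-\Ex[\psi(\Lambda)]\le L\Delta_n/n .
\]
Consequently the integer $D:=\lfloor\sqrt n\Lambda\rfloor-\lfloor\sqrt n\tilde Z\rfloor$ has $\Ex|D|\le\sqrt{2L\Delta_n}+1$. The geometric law maximizes entropy for a given mean, so
\[
H(D)\le1+\log\big(e(\Ex|D|+1)\big)\le\log\big(\sqrt{2L\Delta_n}+2\big)+3 .
\]
As $\tilde Z$ is a function of $X^n$, we get $I(\theta;X^n)\ge Q(\sqrt n)-H(D)$. The first claim now follows from \eqref{eq:basic1}. For the second, either $\Delta_n\ge Q(\sqrt n)$, or $\Delta_n\le\log(L\sqrt n+1)$ and the subtracted term is $O(\log\log n)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:thin}}\label{sec:p2}

We begin by checking that the theorem covers the spectra announced above.

\begin{lemma}\label{lem:thin}
A spectrum of exact dimension $d<1$ is thin.
\end{lemma}
\begin{IEEEproof}
Let $F$ be supported in $[0,L]$ with $L$ a positive integer. Given $\eta$ and $\delta$, let $G$ be the set of $x\in[0,L]$ such that
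\[
\delta^{\eta/3}r^d\le F([x-r,x+r])\le\delta^{-\eta/3}r^d\qquad\text{for all }r\in[\delta/2,2].
\]
Almost every $x$ belongs to $G$ for all small $\delta$, so $F(G)\to1$ as $\delta\to0$.

Let $\delta\le\rho\le R\le1$. In an interval of length $R$, take a maximal family of points of $G$ at mutual distances greater than $\rho$. The intervals of radius $\rho/2$ around them are disjoint and lie within distance $2R$ of any one of the points. So there are at most $\delta^{-2\eta/3}(4R/\rho)^d$ points, and twice as many intervals of length $\rho$ cover this part of $G$. For $R>1$, split $[0,L]$ into unit intervals. Thus $G$ is $(\delta,s,8L\delta^{-2\eta/3})$-thin for every $s\ge d$.
\end{IEEEproof}

An \emph{$r$-tube} is the $r$-neighborhood of a line in the plane. Put $I_1=[0,1]$ and $I_2=[2,3]$. We use the following radial projection theorem.

\begin{proposition}[{\cite[Theorem 1.13]{Ren}}]\label{prop:ren}
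For every $\sigma\in(0,1)$ there is $K\ge2$ with the following property. Let $\mu_1,\mu_2$ be probability measures on $I_1\times[-1,1]$ and $I_2\times[-1,1]$, each giving mass at most $4r$ to every disc of radius $r$, for all $r>0$. Let $0<r_0\le1$, and suppose that $(\mu_1+\mu_2)(T)<1/K$ for every $r_0$-tube $T$. Then there is a set $B$ of pairs with $(\mu_1\times\mu_2)(B)\le1/2$ such that
\[
\mu_2(\{z'\in T:(z,z')\notin B\})\le Kr_0^{-K}r^\sigma
\]
for every $z$ in the support of $\mu_1$ and every $r$-tube $T$ through $z$.
\end{proposition}

This is the case $d=2$, $k=s=\varepsilon=1$ of the cited theorem, after a fixed rescaling and with its constants merged into $K$. Our hypothesis on tubes makes the set called $A$ there empty.

We deduce that a function with a thin set of slopes is almost affine. For a fixed $\alpha$, say that $\ell$ \emph{fits $f$ within $w$} if $|f-\ell|\le w$ on a subset of measure at least $1-\alpha$ of each of $I_1$ and $I_2$.

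\begin{lemma}\label{lem:line}
For $s\in(0,1)$ and $\alpha\in(0,1/2)$ there is $\eta_0>0$ such that the following holds for all $\delta$ small enough in terms of $s$ and $\alpha$. Let $G$ be $(\delta,s,\delta^{-\eta_0})$-thin. Let $f:I_1\cup I_2\to\mathbb R$ be a Borel function with
\[
\frac{f(y)-f(x)}{y-x}\in G
\]
for all $(x,y)\in I_1\times I_2$ outside a set of area at most $\eta_0$. Then some affine function fits $f$ within $\delta^{1-\alpha}$.
\end{lemma}
\begin{IEEEproof}
Let $\sigma=(1+s)/2$, take $K$ from Proposition \ref{prop:ren}, and set
\[
\gamma=\frac{\alpha(\sigma-s)}{3K},\qquad \eta_0=\min\Big\{\frac{\gamma(1-s)}{16},\frac{\alpha}{8K}\Big\}.
\]
Suppose that the conclusion fails. Let $w$ be the infimum of the widths within which $f$ can be fitted by an affine function, so that $\delta^{1-\alpha}\le w<\infty$. Choose an affine $\ell$ that fits $f$ within $2w$, and let $g=(f-\ell)/(2w)$. The zero function fits $g$ within $1$, but
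\begin{equation}\label{eq:nofit}
\text{no affine function fits $g$ within $1/4$.}
\end{equation}
With $\ell'$ the slope of $\ell$, the set $G'=(G-\ell')/(2w)$ is $(\delta^\alpha,s,\delta^{-\eta_0})$-thin. Call a pair of points, one from each interval, \emph{good} if the slope of $g$ between them is in $G'$, and \emph{bad} otherwise. The bad pairs have area at most $\eta_0$.

\emph{Step 1: a fixed fraction of the graph is close to a line.} Let $\mu_k$ be the image under $x\mapsto(x,g(x))$ of normalized Lebesgue measure on $\{x\in I_k:|g(x)|\le1\}$. This set has measure at least $1/2$. So $\mu_k$ satisfies the disc condition, and the bad pairs have $(\mu_1\times\mu_2)$-measure at most $4\eta_0\le1/4$.

Assume that every $\delta^\gamma$-tube has $(\mu_1+\mu_2)$-mass less than $1/K$, and put $r=\delta^\alpha$. All slopes between the two supports lie in $[-2,2]$, and $G'\cap[-2,2]$ is covered by $\delta^{-\eta_0}(4/r)^s$ intervals of length $r$. For fixed $z$, each such interval of slopes confines $z'$ to a $3r$-tube through $z$. By Proposition \ref{prop:ren}, the good pairs have measure at most
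\[
\frac12+\delta^{-\eta_0}(4/r)^s\cdot K\delta^{-K\gamma}(3r)^\sigma\le\frac12+12K\delta^{K\gamma}<\frac34 ,
\]
which is a contradiction.

Hence some $\delta^\gamma$-tube has $\mu_k$-mass at least $1/(2K)$, for $k=1$ or $k=2$. The corresponding set $A\subset I_k$ has measure at least $1/(4K)$. It contains two points at distance at least $1/(8K)$, at which the values of $g$ differ by at most $2$. For small $\delta$, the axis of the tube is therefore the graph of an affine function $m$ whose slope $m'$ is bounded in terms of $K$. It follows that $|g-m|\le\delta^{\gamma/2}$ on $A$.

\emph{Step 2: most of the graph is close to that line.} Let $\rho\in\{\delta^{\gamma/2},\delta^{\gamma/4}\}$, and note that $\rho\ge\delta^\alpha$. Suppose that $|g-m|\le\rho$ on a subset $A$ of one of the two intervals, with $|A|\ge1/(4K)$. We claim that $|g-m|\le\sqrt\rho$ on a subset of measure at least $1-\alpha$ of the other interval.

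Take $y$ in the other interval with $D:=|g(y)-m(y)|>\sqrt\rho$. For $x\in A$ we have $1\le|y-x|\le3$, so the slope of $g$ between $x$ and $y$ is within $\rho$ of
\[
\chi(x):=m'+\frac{g(y)-m(y)}{y-x}.
\]
On the interval containing $A$, the function $\chi$ is monotone, $|\chi'|\ge D/9$, and the range of $\chi$ has length at most $D$. The slopes thus lie in an interval of length $3D$, in which $G'$ is covered by $\delta^{-\eta_0}(3D/\rho)^s$ intervals of length $\rho$. Each of these accounts for a set of $x\in A$ of measure at most $27\rho/D$. So the points of $A$ that form a good pair with $y$ have measure at most
\[
81\,\delta^{-\eta_0}(\rho/D)^{1-s}\le81\,\delta^{\gamma(1-s)/8-\eta_0}\le\frac1{8K}
\]
for small $\delta$. The bad partners of $y$ then have measure at least $1/(8K)$. By Fubini's theorem, such $y$ have measure at most $8K\eta_0\le\alpha$, which proves the claim.

Apply the claim to the set from Step 1, and then once more to the set it produces. We find that $m$ fits $g$ within $\delta^{\gamma/8}$, contrary to \eqref{eq:nofit}.
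\end{IEEEproof}

Applying Lemma \ref{lem:line} to the running self-information gives a finite-length bound.

\begin{lemma}\label{lem:finite}
For $s\in(0,1)$, $\alpha\in(0,1/2)$ and $L\ge1$ there are $\eta,\delta_0>0$ with the following property. Let $\bX$ have a spectrum $F$ supported in $[0,L]$. Let $\delta\le\delta_0$, and let $G$ be a $(\delta,s,\delta^{-\eta})$-thin set with $F(G)\ge1-\eta$. If
\begin{equation}\label{eq:hyp}
\max_{m\le3n}\Delta_m+2\le\eta n\delta,
\end{equation}
then $E_n\ge Q(1/\delta)-54\alpha\log(1/\delta)$.
\end{lemma}
\begin{IEEEproof}
Take $\eta_0$ from Lemma \ref{lem:line} and let $\eta=\min\{\alpha\eta_0/10,1/L\}$. By \eqref{eq:hyp}, $L/n\le\delta/2$.

Let $S_0=0$ and $S_t=\imath(X^t)$. For $0\le i<j\le3n$, the variable
\[
J_{ij}:=\imath(X_{i+1}^j)-(S_j-S_i)
\]
is the information density between $X_1^i$ and $X_{i+1}^j$. Its mean is at most $\Delta_{j-i}$, by \eqref{eq:basic1} and \eqref{eq:basic2}. A change of measure gives $\Pr(J_{ij}<-u)\le2^{-u}$, so its negative part has mean at most $\log e$. Hence $\Ex|J_{ij}|\le\Delta_{j-i}+3$.

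On an enlarged probability space, choose variables $\Lambda_{ij}$ with law $F$ such that $\Ex|\imath(X_{i+1}^j)-(j-i)\Lambda_{ij}|=\Delta_{j-i}$. This uses stationarity. Call $(i,j)$ \emph{typical} if
\[
\Lambda_{ij}\in G\quad\text{and}\quad|J_{ij}|+\big|\imath(X_{i+1}^j)-(j-i)\Lambda_{ij}\big|\le n\delta/2 .
\]
By \eqref{eq:hyp} and the Markov inequality, each pair is typical with probability at least $1-5\eta$.

Let $f(x)=S_{\lceil nx\rceil}/n$. If $(i,j)=(\lceil nx\rceil,\lceil ny\rceil)$ is typical, then
\begin{equation}\label{eq:chord}
|f(y)-f(x)-(y-x)\Lambda_{ij}|\le\delta/2+L/n\le\delta .
\end{equation}
If moreover $(x,y)\in I_1\times I_2$, the slope of $f$ between $x$ and $y$ lies in $G+[-\delta,\delta]$. This set is $(\delta,s,9\delta^{-\eta})$-thin, hence $(\delta,s,\delta^{-\eta_0})$-thin for small $\delta$. With probability at least $1-5\eta/\eta_0\ge1-\alpha$, the points $(x,y)\in I_1\times I_2$ that give an atypical pair have area at most $\eta_0$.

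By Lemma \ref{lem:line}, we can therefore choose an affine function $\ell$, depending on $X^{3n}$, that fits $f$ within $\delta^{1-\alpha}$ with probability at least $1-\alpha$. The function
\[
p(x):=\Pr\big(|f(x)-\ell(x)|>\delta^{1-\alpha}\big)
\]
has integral at most $2\alpha$ over each of $I_1$ and $I_2$. Fix nonrandom points
\[
x_1\in[0,\tfrac13],\quad x_2\in[\tfrac23,1],\quad x_3\in[2,\tfrac73],\quad x_4\in[\tfrac83,3]
\]
with $p(x_k)\le6\alpha$. Put $t_k=\lceil nx_k\rceil$ and
\[
U=\frac{\imath(X_{t_1+1}^{t_2})}{t_2-t_1},\qquad V=\frac{\imath(X_{t_3+1}^{t_4})}{t_4-t_3}.
\]
Both denominators are at least $n/4$ when $\delta$ is small.

Outside an event of probability at most $24\alpha+10\eta\le25\alpha$, the pairs $(t_1,t_2)$ and $(t_3,t_4)$ are typical and $|f-\ell|\le\delta^{1-\alpha}$ at all four points. In that case \eqref{eq:chord} shows that $\Lambda_{t_1t_2}$ and $\Lambda_{t_3t_4}$ are each within $9\delta^{1-\alpha}$ of the slope of $\ell$. They are also within $2\delta$ of $U$ and $V$, respectively. So both $U$ and $V$ are within $20\delta^{1-\alpha}$ of $\Lambda_{t_1t_2}$.

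Let $M=\lfloor\Lambda_{t_1t_2}/\delta\rfloor$, which has entropy $Q(1/\delta)$. The list form of Fano's inequality gives, for small $\delta$,
\[
\max\{H(M|U),H(M|V)\}\le1+\log(40\delta^{-\alpha}+2)+25\alpha\log(L/\delta+1)\le27\alpha\log(1/\delta).
\]
Finally, $U$ is a function of $X_1^n$ and $V$ is a function of $X_{n+1}^{3n}$. By \eqref{eq:basic2},
\[
E_n\ge I(U;V)\ge H(M)-H(M|U)-H(M|V),
\]
and the lemma follows.
\end{IEEEproof}

To prove the theorem, fix $0<\alpha<\min\{1/2,1-a\}$ and put $\delta=n^{a+\alpha-1}$. For large $n$, thinness of $F$ supplies the set $G$, and \eqref{eq:hyp} holds because $\Delta_m\le m^{a+o(1)}$. Lemma \ref{lem:finite} and \eqref{eq:Q} yield
\[
E_n\ge Q(n^{1-a})-55\alpha\log n-2
\]
for all large $n$. Since $\alpha$ is arbitrarily small, the first claim follows. The second claim is trivial if the limit superior is infinite. Otherwise it follows from the case $a=0$ and \eqref{eq:basic1}. \hfill\IEEEQED

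\section{Spectrum of Dimension One}\label{sec:one}

The hypothesis in Corollary \ref{cor}(b) cannot be relaxed to exact dimension one.

\begin{proposition}
There is a distribution $F$ on $[1,2]$ of exact dimension $1$ with $c(F)=1$.
\end{proposition}
\begin{IEEEproof}
We choose integers $0=j_2<j_3<\cdots$ with $j_k\ge kj_{k-1}$. Let $\mathcal J$ be obtained from the positive integers by deleting, for each $k\ge3$, the multiples of $k$ in $(j_{k-1},j_k]$. Let $F$ be the law of $1+\sum_{j\in\mathcal J}\xi_j2^{-j}$ with independent fair bits $\xi_j$. Since $\mathcal J$ has density one, $F$ has exact dimension $1$.

For $i\le j\le j_k$, we have $|\mathcal J\cap(i,j]|\le j_{k-1}+(1-1/k)(j-i)+1$. Counting dyadic intervals shows that the support of $F$ is $(2^{-j_k},1-1/k,C2^{j_{k-1}})$-thin, with $C$ an absolute constant. Let $\eta_k$ and $\delta_{0,k}$ be given by Lemma \ref{lem:finite} for $s=1-1/k$, $\alpha=1/k$ and $L=2$. Choose $j_k$ so large that
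\[
2^{-j_k}\le\delta_{0,k},\qquad C2^{j_{k-1}}\le2^{\eta_kj_k},\qquad\eta_kj_k\ge k .
\]
Suppose that a process with spectrum $F$ has $\Delta_n=O(\log n)$. For $\delta=2^{-j_k}$ and $n=j_k^22^{j_k}$, the right side of \eqref{eq:hyp} is at least $kj_k$, while the left side is $O(j_k)$. So for large $k$,
\[
\Delta_n\ge Q(2^{j_k})-54j_k/k=(1-o(1))\log n .
\]
Thus $c(F)\ge1$, and Theorem \ref{thm:ach}(i) gives equality.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}

This section proves Theorem \ref{thm:ach}. Let $\Lambda$ have law $F$, supported in $[h_0,h_1]$ with $h_0>0$.

\begin{IEEEproof}[Proof of (i)]
For $\lambda\ge h_0$, put $\beta=2^\lambda$. Let $\bY_\lambda$ be the two-sided digit process of the map $x\mapsto\beta x\bmod1$ under its absolutely continuous invariant probability measure. Let $\mathcal L_n(\lambda)$ be the set of digit words of length $n$. We use the following classical facts.
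\begin{itemize}
\item The invariant density lies between $1-1/\beta$ and $(1-1/\beta)^{-1}$, and $|\mathcal L_n(\lambda)|\le\beta^{n+1}/(\beta-1)$ \cite{Renyi57}.
\item The sets $\mathcal L_n(\lambda)$ increase with $\lambda$, and the density has an explicit formula that is Borel in $\lambda$ \cite{Parry}.
\item $\bY_\lambda$ is a B-process \cite{Smo}.
\end{itemize}
Each word corresponds to an interval of length at most $\beta^{-n}$. With $C=(1-2^{-h_0})^{-1}$, it follows that
\[
P_{Y_\lambda^n}(y^n)\le C2^{-n\lambda},\qquad|\mathcal L_n(\lambda)|\le C2^{n\lambda}.
\]
In particular, $H(\bY_\lambda)=\lambda$.

The mixture $\bY=\bY_\Lambda$ has a finite alphabet and spectrum $F$. Given $\lfloor n\Lambda\rfloor=k$, the block $Y^n$ lies in $\mathcal L_n((k+1)/n)$, which has at most $2C2^k$ elements. Hence $E_n\le Q(n)+\log(2C)$. At most $2^{n\lambda-u}$ words have mixture probability greater than $2^{u-n\lambda}$, so
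\[
\Pr\big(\imath(Y^n)<n\lambda-u\mid\Lambda=\lambda\big)\le C2^{-u}.
\]
Therefore
\[
\Delta_n\le\Ex|\imath(Y^n)-n\Lambda|=E_n+2\,\Ex[(n\Lambda-\imath(Y^n))^+]\le Q(n)+O(1).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Choose an integer $q$ with $\log q>h_1$. Consider the i.i.d.\ process in which the letter $0$ has probability $1-t$ and each of $q-1$ other letters has probability $t/(q-1)$. Its entropy $\varphi(t)=h(t)+t\log(q-1)$ increases from $0$ to $\log q$ on $[0,1-1/q]$. Now let $\bY_\lambda$ be the member of this family with entropy $\lambda$, and let $\bY=\bY_\Lambda$. The parameter $T=\varphi^{-1}(\Lambda)$ lies in a compact subinterval of $(0,1-1/q)$ and has a density $g$ of finite total variation $v$. Let $\hat T$ be the fraction of nonzero letters in $Y^n$.

Given $T$, every value of $\hat T$ has probability $O(n^{-1/2})$, uniformly. By sufficiency,
\[
E_n=I(T;\hat T)\le\log(n+1)-H(\hat T|T)\le\tfrac12\log n+O(1).
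\]
The maximum likelihood of $Y^n$ over $t\in[0,1]$ is $2^{-n\varphi(\hat T)}$, so $\imath(Y^n)\ge n\varphi(\hat T)$. The difference has mean $E_n+n\Ex[\varphi(T)-\varphi(\hat T)]$. Hence
\[
\Delta_n\le E_n+2nW(\varphi(\hat T),\varphi(T)).
\]
The function $\varphi$ agrees with a Lipschitz function on a neighborhood of the support of $T$. By Chebyshev's inequality, $\hat T$ leaves this neighborhood with probability $O(1/n)$. It remains to show that $W(\hat T,T)=O(1/n)$.

Let $\psi$ be $1$-Lipschitz on $[0,1]$, with primitive $\Psi$. Write $B_n\psi(t)=\sum_k\binom nkt^k(1-t)^{n-k}\psi(k/n)$ for its Bernstein polynomial. Differentiation gives Kantorovich's identity
\[
(B_{n+1}\Psi)'(t)=\sum_{k=0}^n\binom nkt^k(1-t)^{n-k}\,(n+1)\int_{k/(n+1)}^{(k+1)/(n+1)}\psi(u)\,du .
\]
The $k$th interval of integration contains $k/n$, so $|(B_{n+1}\Psi)'-B_n\psi|\le1/(n+1)$. Taylor's formula gives $|B_{n+1}\Psi-\Psi|\le1/(8(n+1))$. Integrating by parts,
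\[
\big|\Ex[\psi(\hat T)]-\Ex[\psi(T)]\big|\le\frac1{n+1}+\Big|\int_0^1(B_{n+1}\Psi-\Psi)'g\,dt\Big|\le\frac{1+v/8}{n+1}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of (iii)]
We use two known results. B-processes of equal entropy are isomorphic \cite{Orn}. Two processes are isomorphic if there is a measure space isomorphism between their spaces of ergodic components under which almost every component is isomorphic to its image; this follows from measurable selection \cite[Proposition 2.3]{ADKL}.

Let $\bX$ be the given mixture, and let $\bY_\lambda$ be either of the two families above. Components of $\bX$ with equal entropy must be kept apart, so we attach labels to them. Choose a Borel map $\theta\mapsto u(\theta)\in\{0,1\}^{\mathbb N}$ such that the labels of distinct components differ in infinitely many places. Such a map is obtained from any Borel injection by repeating every bit infinitely often.

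Put $r_k=2^{2^k}$. Form $\bY_{\lambda,u}$ from $\bY_\lambda$ by marking each nonzero letter that follows a run of exactly $r_k$ zeros, for some $k$ with $u_k=1$. The marking is a stationary code that is undone by erasing the marks, so $\bY_{\lambda,u}$ is isomorphic to $\bY_\lambda$.

In $\bY_\lambda$, runs of exactly $r$ zeros have positive probability for all large $r$. This is clear in the i.i.d.\ case. For the $\beta$-shift, such a run follows the first digit of every $x\in[\beta^{-1}+\beta^{-r-2},\beta^{-1}+\beta^{-r-1})$. Hence the law of $\bY_{\lambda,u}$ determines $\lambda$ and all but finitely many bits of $u$. The ergodic processes $\bY_{H(\bX_\theta),u(\theta)}$ are therefore distinct, and they depend measurably on $\theta$. By the two quoted results, their mixture $\tilde\bY$ is isomorphic to $\bX$.

Erasing the marks of $\tilde\bY$ gives the process $\bY$ of (i) or (ii). We have $\imath(\tilde Y^n)\ge\imath(Y^n)$, and the difference has mean $H(\tilde Y^n|Y^n)$. Given $Y^n$, the marks are determined by the mark of the first nonzero letter and by the bits $u_k$ with $r_k\le n$. So for $n\ge2$, the spectral error of $\tilde\bY$ exceeds that of $\bY$ by at most $1+\log\log n$.
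\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The limiting information spectrum restricts the speed at which it can be reached, whatever the ergodic components are. For thin spectra and for densities of bounded variation, supported away from zero, we have found the best constant in the error term.

Three questions are not settled here. First, for spectra of dimension one we know that $1/2\le c(F)\le1$ and that both ends occur, but we have no formula, even for general densities. Second, Theorem \ref{thm:thin} uses the error at many lengths at once, and we do not know the best value of $\liminf\Delta_n/\log n$ for a thin spectrum. Third, our constructions cover mixtures of B-processes, and it would be interesting to know which other isomorphism classes contain a process that attains $c(F)$.

\begin{thebibliography}{99}
\bibitem{ADKL} J.~Aaronson, A.~I. Danilenko, J.~Ku{\l}aga-Przymus, and M.~Lema\'nczyk, ``Universal models for characteristic classes and orthogonality in dynamics. I,'' arXiv:2612.26321, 2026.
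\bibitem{CB} B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{Deb} {\L}.~D\k{e}bowski, ``A general definition of conditional information and its application to ergodic decomposition,'' \emph{Statist. Probab. Lett.}, vol.~79, 2009.
\bibitem{Han} T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.
\bibitem{HO} D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol.~25, 1997.
\bibitem{NH} R.~Nomura and T.~S. Han, ``Second-order resolvability, intrinsic randomness, and fixed-length source coding for mixed sources: Information spectrum approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Orn} D.~S. Ornstein, \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale Univ. Press, 1974.
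\bibitem{OSW} T.~Orponen, P.~Shmerkin, and H.~Wang, ``Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem,'' \emph{Geom. Funct. Anal.}, vol.~34, 2024.
\bibitem{Parry} W.~Parry, ``On the $\beta$-expansions of real numbers,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~11, 1960.
\bibitem{Ren} K.~Ren, ``Discretized radial projections in $\mathbb R^d$,'' arXiv:2309.04097, 2023.
\bibitem{Renyi57} A.~R\'enyi, ``Representations for real numbers and their ergodic properties,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~8, 1957.
\bibitem{Renyi59} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, 1959.
\bibitem{Ris} J.~Rissanen, ``Universal coding, information, prediction, and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, 1984.
\bibitem{Smo} M.~Smorodinsky, ``$\beta$-automorphisms are Bernoulli shifts,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~24, 1973.
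\bibitem{WH} S.~Watanabe and T.~S. Han, ``Isomorphism problem revisited: Information spectrum approach,'' arXiv preprint, Jan. 2020.
\bibitem{YDKP} W.~Yang, G.~Durisi, T.~Koch, and Y.~Polyanskiy, ``Quasi-static multiple-antenna fading channels at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Young} L.-S. Young, ``Dimension, entropy and Lyapunov exponents,'' \emph{Ergodic Theory Dynam. Systems}, vol.~2, 1982.
\end{thebibliography}

\end{document}
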